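# A Sharp Turn-Length Threshold For Planning In Zero-Sum Markov Games With A Linear Value Function

Claude

*Autonomous unpublished manuscript*

**Abstract.** If the optimal value function of an MDP with a fixed number of actions is linear in $d$ known features, polynomially many simulator queries suffice for planning. A turn-based zero-sum game is an MDP for as long as one player keeps the move. We ask how long the turns must be for the whole game to be as easy as an MDP, and we find a sharp threshold. Let $\alpha$ be the discount factor, let turns last at least $\tau$ steps, and put $\kappa=\sqrt d\,\alpha^\tau$. We give a planner that uses $d^{O(\kappa^2)}$ queries up to a polynomial factor. We also show that, for long horizons, every planner needs $e^{\Omega(\kappa)}$ queries, even with two actions, known deterministic transitions and noiseless rewards. The critical turn length is therefore $(1+o(1))\ln d/(2(1-\alpha))$. If instead control changes hands at most $r$ times, the query complexity is $d^{\Theta(r)}$ up to a polynomial factor.

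## 1 Introduction

Large zero-sum games are usually attacked by combining lookahead with function approximation. Winnicki and Srikant (2023) analyze this combination. Their least-squares algorithm performs a deep backup at a few states and extends the result to the others through linear features. The extension can magnify errors by a factor $\delta_{FV}$. Their convergence condition requires $\delta_{FV}\alpha^{m+H-1}$ to be small, where $m+H-1$ is the depth of the backup.

They show that lookahead can be cheap when rewards and transitions are linear in the features. They also note that it simplifies in turn-based games, where each step is a plain maximization or minimization.

We take up this last observation under a much weaker hypothesis: only the value of the game is linear. An explicit lookahead tree then has exponential size. However, a lookahead that stays inside one player's turn is a one-player problem, and such problems can be solved with polynomially many queries (Weisz et al. 2021b). This suggests the following question.

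*How long must a player keep the move for a two-player game to be as easy as an MDP?*

The answer is governed by the same kind of product. An optimal choice of states and weights gives $\delta_{FV}\le\sqrt d$. Replacing the backup depth by the turn length $\tau$ gives $\kappa=\sqrt d\,\alpha^\tau$. For least-squares iteration, a small product is a sufficient condition for one algorithm to converge. We show that $\kappa$ also limits what any algorithm can do.

### 1.1 Main Contributions

**Planning With Long Turns.** We give a planner whose lookahead never crosses a change of control. It allows stochastic transitions and rewards, and it is polynomial whenever $\kappa=O(1)$ (Theorem 1).

**A Matching Threshold.** We construct two-action games that need $e^{\Omega(\kappa)}$ queries (Theorem 2). This determines the critical turn length, including its leading constant. In these games each turn shrinks the observable signal by nearly $\sqrt d$, the largest factor that Theorem 1 permits.

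**Games With Few Turns.** With $r$ changes of control and no restriction on their spacing, the exponent of $d$ in the query complexity is $\Theta(r)$ (Theorem 3).

## 2 Related Works

**Policy iteration for games.** Winnicki and Srikant (2023) use lookahead to make naive policy iteration converge. Badger et al. (2025) obtain convergence by monitoring the Bellman residual. Neither work bounds the number of queries needed when only the value is linear.

**Function approximation in games.** Polynomial guarantees are known for linear Markov games (Xie et al. 2020; see also arXiv:2612.45316) and under Bellman completeness conditions (Jin et al. 2022). These assumptions constrain the backups of many functions. Ours constrains a single function.

**Linear optimal values in MDPs.** The closest works are the following two.

- TensorPlan (Weisz et al. 2021b) plans with polynomially many queries for any fixed number of actions. Our Lemma 2 adapts it to a single turn. The ideas of optimism and of multiplying the Bellman errors of all actions are theirs.
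- Weisz et al. (2022), building on Weisz et al. (2021a), prove an exponential lower bound for horizon-$K$ MDPs with $\min(d^{1/4},K^{1/2})$ actions. We borrow their idea of spelling out a hidden vector while the values remain low-degree polynomials. TensorPlan rules out such a bound for two actions, so our construction must rely on the second player.

To our knowledge, the dependence on the length or number of turns has not been studied.

**Extrapolation error.** Du et al. (2020) and Lattimore et al. (2020) identify the role of the factor $\sqrt d$ for misspecified features. Our features are exact, and the magnified error comes from the other player's next turn. Lemma 1 uses the tensor-power device found in Barvinok (2014).

## 3 Model

Consider a turn-based game with finite state space $\mathcal S$, $A$ actions per state and discount factor $\alpha$. Write $h=1/(1-\alpha)$. Each state belongs to the maximizer or to the minimizer. Action $a$ at state $s$ gives a reward in $[0,1]$ with mean $g(s,a)$, and a next state drawn from $P(\cdot|s,a)$. The value $J^*$ is the unique solution of
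$$J^*(s)=\operatorname*{opt}_a\Big[g(s,a)+\alpha\sum_{s'}P(s'|s,a)J^*(s')\Big],$$
where opt is max or min according to the owner of $s$.

Let $\mathcal E\subseteq\mathcal S$ be the set of states at which turns begin. Every transition between states with different owners ends in $\mathcal E$. Let $\Phi\in\mathbb R^{|\mathcal S|\times d}$ be a feature matrix, with $d\ge2$.

**Assumption 1.** $J^*=\Phi\theta^*$ for some $\theta^*\in\mathbb R^d$.

**Assumption 2.** Along every possible trajectory, visits to $\mathcal E$ are at least $\tau$ steps apart.

A *planner* knows $\mathcal S$, the owners, $\mathcal E$, $\Phi$, $\alpha$ and the integer $\tau$. A *query* at any pair $(s,a)$ returns an independent sample of the reward and next state. Given $s_0\in\mathcal S$, an *$\epsilon$-accurate* planner outputs $J^*(s_0)$ to within $\epsilon$ with probability at least $2/3$. We count queries in the worst case and make no claim about running time. The letters $c,C$ denote positive absolute constants.

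## 4 Preliminaries

Let $V^*=J^*/h$. It belongs to the compact set $\mathcal V=\{\Phi\theta:0\le\Phi\theta\le1\}$. For $V\in\mathcal V$, define the Bellman error
$$\Delta_{s,a}(V)=g(s,a)/h+\alpha\sum_{s'}P(s'|s,a)V(s')-V(s)\in[-1,1].$$
At every state, $\Delta_{s,a}(V^*)=0$ for some action.

We use two classical facts.

- **Auerbach's lemma.** Every finite-dimensional normed space has a basis of unit vectors whose coordinate functionals have norm one.
- **The Kiefer–Wolfowitz theorem** (1960; see Lattimore et al. 2020). For every $N$-dimensional space of functions on a finite set, there is a probability measure $\mu$ on at most $N^2$ points such that $\max F^2\le N\int F^2d\mu$ for all $F$ in the space.

**Lemma 1.** For every $\mathcal E'\subseteq\mathcal S$ and integer $p\ge1$, there is $\mathcal D\subseteq\mathcal E'$ with $|\mathcal D|\le d^{2p}$ such that, for all $\theta$,
$$\max_{\mathcal E'}|\Phi\theta|\le\Lambda_p\max_{\mathcal D}|\Phi\theta|,\qquad \Lambda_p^2=\min\{d,\ e(1+d/p)\}.\qquad\diamond$$

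To see this, note that the functions $(\Phi\theta)^p$ lie in a space of dimension at most $\binom{d+p-1}{p}\le\Lambda_p^{2p}$. Apply the Kiefer–Wolfowitz theorem to that space and take $2p$-th roots.

### 4.1 Motivation

At a state of the maximizer, every action satisfies
$$(V-V^*)(s)\le|\Delta_{s,a}(V)|+\alpha\sum_{s'}P(s'|s,a)(V-V^*)(s').\tag{1}$$
Thus an optimistic hypothesis $V$ can be checked by following one action with small Bellman error. The other actions need not be expanded.

At a state of the minimizer, the corresponding inequality bounds $V^*-V$, so it calls for a pessimistic hypothesis. The check must therefore stop when control changes hands. The remaining uncertainty has by then been discounted by $\alpha^\tau$, but extrapolation may magnify it by $\sqrt d$.

## 5 Planning With Long Turns

Our first tool replaces the lookahead tree of one turn. For a trajectory starting at $s$, let $T$ be the first time $t\ge1$ with $s_t\in\mathcal E$.

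**Lemma 2 (Lookahead Through One Turn).** Let $\mathcal C\subseteq\mathcal V$ be a known compact set containing $V^*$. Let $\gamma$ be a known number such that $\alpha^T|V(s_T)-V'(s_T)|\le\gamma$ for all $V,V'\in\mathcal C$ and all possible trajectories from $s$ with $T<\infty$. For $\delta,\beta\in(0,1)$, one can compute an interval of length $\gamma+\delta$ that contains $V^*(s)$ with probability at least $1-\beta$, using at most $(2dh/\delta)^{CA}\ln^2(2/\beta)$ queries. $\diamond$

The planner alternates this lookahead with extrapolation.

> **Algorithm 1 (Turn-By-Turn Lookahead)**
>
> 1. Take $\mathcal D$ from Lemma 1 with $\mathcal E'=\mathcal E$ and $p=\lceil16\kappa^2\rceil$. Set $\delta=\epsilon/(4h\sqrt d)$, $K=\lceil\log_2(4h/\epsilon)\rceil$, $\mathcal C_0=\mathcal V$ and $\epsilon_0=1$.
> 2. For $j=0,\dots,K-1$, apply Lemma 2 at each $s\in\mathcal D$, with $\mathcal C_j$ and $\gamma=\alpha^\tau\epsilon_j$. Let $\mathcal C_{j+1}$ consist of the $V\in\mathcal C_j$ whose values on $\mathcal D$ lie in the returned intervals. Set $\epsilon_{j+1}=\epsilon_j/2+\sqrt d\,\delta$.
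> 3. Apply Lemma 2 at $s_0$, with $\mathcal C_K$ and $\gamma=\epsilon_K$. Output $h$ times any point of the interval.

### 5.1 Main Result

**Theorem 1.** Suppose Assumptions 1 and 2 hold with $\tau\ge2h$. Let $\kappa=\sqrt d\,\alpha^\tau$ and $\epsilon\in(0,1]$. Algorithm 1 is $\epsilon$-accurate and uses at most
$$d^{32\kappa^2}\,(2dh/\epsilon)^{CA}$$
queries. $\diamond$

**Proof Idea.** The number $\epsilon_j$ bounds the disagreement on $\mathcal E$ between members of $\mathcal C_j$. Lookahead multiplies this bound by $\alpha^\tau$ on $\mathcal D$, and extrapolation multiplies it by $\Lambda_p$. Our choice of $p$ makes the product at most $1/2$. Appendix A proves Lemma 2 and the theorem.

## 6 Hardness With Shorter Turns

The loss from extrapolation might seem to be a weakness of Algorithm 1. It is in fact unavoidable.

**Theorem 2.** Let $h\ge\sqrt d\ln d$, $\tau\ge2h$ and $\kappa=\sqrt d\,\alpha^\tau\ge C$. There is a family of two-action games satisfying Assumptions 1 and 2 on which every $10^{-5}$-accurate planner needs at least $e^{c\kappa}$ queries. The games have deterministic rewards, and they share the same features and the same deterministic transitions. $\diamond$

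**Remark 1 (Implications Of Theorems 1 And 2).** Take two actions, accuracy $10^{-5}$, large $d$, and $\sqrt d\ln d\le h\le\mathrm{poly}(d)$. Put
$$\tau^*=\frac{\ln d}{2\ln(1/\alpha)},\qquad\text{so that}\qquad\kappa=\alpha^{\tau-\tau^*}.$$

- If $\tau\ge\tau^*-O(h)$, polynomially many queries suffice.
- If $\tau\le\tau^*-2h\ln\ln d$, then $d^{\Omega(\ln d)}$ queries are necessary.
- If $\tau\le(1-\nu)\tau^*$ for a fixed $\nu\in(0,1)$, then $\exp(\Omega(d^{\nu/2}))$ queries are necessary.

The lower bounds extend to $\tau<2h$, because decreasing $\tau$ enlarges the class of games. In particular, planning can be intractable even when each turn lasts an unbounded number of effective horizons.

**Proof Idea.** Hide a random word over an alphabet of size $M$. Its fraction of agreement with a fixed word is a *spike*: it has height one but is typically of order $1/M$.

The minimizer can wear down an upward spike through a sequence of yes-or-no questions. What remains has range $O(1/M)$. The minimizer then spells out the hidden word, which conceals this remainder under a downward spike of height $O(1/M)$. The maximizer repeats the process with the signs reversed.

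For $M$ of order $\alpha^{-\tau}$, this shrinkage offsets discounting. Play can then continue forever with bounded values, while each individual reward is almost never informative. We need only about $k^2M^2$ features to make that probability $e^{-\Omega(k)}$, which permits $k$ of order $\kappa$. The proof is in Appendix B.

## 7 Games With Few Turns

We now drop the spacing condition and bound the number of turns instead.

**Assumption 3.** There is a known partition $\mathcal E=\mathcal E_1\cup\dots\cup\mathcal E_r$. After a visit to $\mathcal E_j$, the next visit to $\mathcal E$, if any, is in $\mathcal E_{j+1}$. No visit follows one to $\mathcal E_r$.

**Theorem 3.** Consider games satisfying Assumptions 1 and 3.

(a) For $\epsilon\in(0,1]$, there is an $\epsilon$-accurate planner that uses at most $d^{CAr}(2dh/\epsilon)^{CA}$ queries.

(b) If $d\ge C$, $1\le r\le d^{1/4}$ and $h\ge\sqrt d\ln d$, every $10^{-5}$-accurate planner needs at least $d^{r/6}$ queries. This holds with two actions, known deterministic transitions and Bernoulli rewards. $\diamond$

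Each change of control thus costs a polynomial factor in $d$. The proof is in Appendix C.

## 8 Conclusions

When only the value of a turn-based game is linear, the difficulty of planning depends on how often control changes hands. The transition occurs at the turn length for which discounting cancels the extrapolation factor $\sqrt d$.

On the hard side of the transition, our bounds on the logarithm of the query complexity are of order $\kappa$ and $\kappa^2\ln d$. We do not know the correct power of $\kappa$. We also leave open the location of the threshold when $h$ is much smaller than $\sqrt d$.

## Appendix A: Proof Of Theorem 1

### A.1 Proof Of Lemma 2

Suppose $s$ belongs to the maximizer. The other case is symmetric.

Put $\zeta=\delta/(8h)$, $L=\lceil h\ln(2/\delta)\rceil$ and $B=(d+1)^A$. Let $R$ be the least positive integer with
$$2^R>(1+R^2B\zeta^{-2A})^B.\tag{2}$$
Then $R=O(AB\ln(2B/\zeta))$. Put $\eta=\zeta^A/\sqrt R$, $N=\lceil\zeta^{-1}\ln(2R/\beta)\rceil$ and $\beta'=\min\{\zeta,\beta/(2RNL)\}$.

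**Tests.** A *test* at a state samples every action afresh and forms the empirical Bellman errors $\hat\Delta_a$. These are affine functions from $\mathcal V$ to $[-1,1]$. Call the test *accurate* if each is within $\eta$ of the true Bellman error throughout $\mathcal V$.

Take an Auerbach basis of the column space of $\Phi$ in the maximum norm. Members of $\mathcal V$ have coordinates in $[-1,1]$. It therefore suffices to estimate the mean reward, and the next-state mean of each basis function, to within $\eta/(d+1)$. By Hoeffding's inequality, $O(d^2\eta^{-2}\ln(2Ad/\beta'))$ samples per action make a test accurate with probability at least $1-\beta'$.

**The procedure.** Keep a list $\mathcal Q$ of polynomials, initially empty. An *attempt* chooses $V$ maximizing $V(s)$ over
$$\{V\in\mathcal C:|q(V)|\le\eta\text{ for all }q\in\mathcal Q\}.$$
The procedure aborts if this set is empty.

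The attempt then runs $N$ independent rollouts from $s$, each for $\min(T,L)$ steps. At each step it performs a test, selects an action minimizing $|\hat\Delta_a(V)|$, and draws the next state with a fresh query. If the minimum exceeds $\zeta$, the rollout *rejects*: the polynomial $q=\prod_a\hat\Delta_a$ joins $\mathcal Q$, and a new attempt begins. If no rollout rejects, the procedure returns $[V(s)-\gamma-\delta,\ V(s)]$.

**There are fewer than $R$ rejections.** We use the determinant argument behind the eluder dimension (Russo and Van Roy 2014). Suppose $V_1,\dots,V_R$ are rejected by $q_1,\dots,q_R$. Then $|q_j(V_j)|>\zeta^A$, while $|q_i(V_j)|\le\eta$ for $i<j$.

Polynomials of degree at most $A$, restricted to $\mathcal V$, form a space of dimension at most $B$. An Auerbach basis for the supremum norm gives $q_i(V_j)=a_i^\top v_j$ with $a_i,v_j\in[-1,1]^B$. Let
$$G_j=(\eta^2/B)I+\sum_{i<j}a_ia_i^\top.$$
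For $j\le R$ we have $v_j^\top G_jv_j\le R\eta^2=\zeta^{2A}$. Cauchy–Schwarz gives $a_j^\top G_j^{-1}a_j>1$, so $\det G_{j+1}>2\det G_j$. Bounding the last determinant by its trace yields
$$2^R<\frac{\det G_{R+1}}{\det G_1}\le(1+RB/\eta^2)^B,$$
which contradicts (2). Hence there are at most $RNL$ tests, and the query bound follows.

**Correctness.** With probability at least $1-\beta/2$, all tests are accurate. For each $q\in\mathcal Q$, one factor of $q(V^*)$ then has absolute value at most $\eta$, and the others at most one. So $V^*$ remains feasible, and the returned hypothesis satisfies $V(s)\ge V^*(s)$.

If a single rollout rejects $V$ with probability above $\zeta$, the attempt succeeds with probability at most $(1-\zeta)^N\le\beta/(2R)$. Thus, outside another event of probability at most $\beta/2$, the returned $V$ has rejection probability at most $\zeta$.

Fix such a $V$, and consider an independent rollout that continues even after a rejection. At each step, the selected action has $|\Delta_{s_t,a_t}(V)|\le\zeta+\eta$, unless the rollout rejects or that step's test is inaccurate. Each step therefore contributes expected error at most $\zeta+\eta+\zeta+\beta'\le4\zeta$. All states before time $T$ belong to the maximizer, so iterating (1) gives
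$$V(s)-V^*(s)\le4h\zeta+\alpha^L+\gamma\le\delta+\gamma.\qquad\blacksquare$$

### A.2 Analysis Of Algorithm 1

Run each call of Lemma 2 with $\beta=1/(3K|\mathcal D|+3)$. Since $\tau\ge2h$,
$$\Lambda_p^2\alpha^{2\tau}\le e\,(\alpha^{2\tau}+\kappa^2/p)\le e\,(e^{-4}+1/16)<1/4.$$

We claim that, until a call fails, $\mathcal C_j$ contains $V^*$ and any two of its members differ by at most $\epsilon_j$ on $\mathcal E$. This is clear for $j=0$. Given the claim for $j$, Assumption 2 justifies the choice $\gamma=\alpha^\tau\epsilon_j$ at each $s\in\mathcal D$. Hence $V^*\in\mathcal C_{j+1}$. By Lemma 1, two members of $\mathcal C_{j+1}$ differ on $\mathcal E$ by at most
$$\Lambda_p(\alpha^\tau\epsilon_j+\delta)\le\epsilon_j/2+\sqrt d\,\delta=\epsilon_{j+1}.$$

With probability at least $2/3$, no call fails. The last interval then contains $V^*(s_0)$, and its length is at most $2^{-K}+3\sqrt d\,\delta\le\epsilon/h$. There are at most $Kd^{32\kappa^2+2}+1$ calls. Since $\kappa^2\le d$, the factor $\ln^2(2/\beta)$ is polynomial, and the stated bound follows. $\blacksquare$

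## Appendix B: Proof Of Theorem 2

### B.1 Hidden Variables And Question Trees

Let $M\ge32$ be a power of two, let $k\ge1$ be an integer, and put $n=kM$. Draw a uniform sign $\sigma$. Given $\sigma$, draw independently

- symbols $x_1,\dots,x_n$, each uniform on $\{0,\dots,M-1\}$;
- bits $b_1,\dots,b_k\in\{0,1\}$, each with mean $1/2+\sigma/16$.

Write $\omega=(x,b)$. Let $\mathcal F$ be the space of functions of $\omega$ spanned by all $\mathbf 1[x_i=v]$ and $b_j\mathbf 1[x_i=v]$. It contains the affine functions of $b$, and
$$\dim\mathcal F\le k(k+1)M^2.\tag{3}$$

For $y\in\{0,1\}^k$, put $D_y=\frac1k\sum_j\mathbf 1[b_j\ne y_j]$. A *spike* is one of the finitely many functions
$$Z=\frac1n\sum_{i=1}^n\mathbf 1[x_i=u_i]\,\frac{a_i+D_y}{2},\qquad u\in\{0,\dots,M-1\}^n,\ a\in\{0,1\}^n,\ y\in\{0,1\}^k.$$
For a fixed $u$, write $I_i=\mathbf 1[x_i=u_i]$ and $U=\frac1n\sum_iI_i$. Put $\eta=2/M$.

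The variable $nU$ is binomial with mean $k$, and $D_z$ has mean at least $7/16$ given $\sigma$. The Chernoff and Hoeffding bounds give, for all fixed $u$ and $z$,
$$\Pr(U>\eta)\le e^{-k/3},\qquad\Pr(D_z<1/3)\le e^{-k/50}.\tag{4}$$

A *question tree* is a complete binary tree whose nodes have labels in $\mathcal F$. Each internal node has a Boolean function $\chi(\omega)$, called its question, and two penalty functions $w_0(\omega),w_1(\omega)$. If its label is $f$, the child for the answer $\xi\in\{0,1\}$ has label
$$f+\mathbf 1[\chi\ne\xi]\,w_\xi.\tag{5}$$
The tree itself is fixed before $\omega$ is drawn. Call it *safe* if $\Pr(w_\xi<0)\le e^{-k/50}$ for each node and answer.

**Lemma 3.** Let $16/M\le\lambda\le1/2$. For every spike $Z$ there is a safe question tree with root label $Z$ and with all $|w_\xi|\le2$. Each leaf has a label $c'-2\lambda Z'$, where $Z'$ is a spike and $c'\in[-20,20]$ is a constant. The depth $\ell_1$ does not depend on $Z$ and satisfies $\ell_1+1\le5n\log_2M$. $\diamond$

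*Proof.* Until the last stage, labels have the form
$$f=\frac1n\sum_iI_iF_i(b)+L(b),$$
with $F_i$ and $L$ affine. Say that $f$ has *size* $\varsigma$ if every $F_i$ takes values in $[0,\varsigma]$ and its coefficients $F_{ij}$ of $b_j$ satisfy $|F_{ij}|\le\varsigma/k$. The root has size $1$ and $L=0$.

The next three stages form a *sweep*, which reduces the size from $\varsigma$ to $3\varsigma/4$.

**Read.** For $j=1,\dots,k$, ask $b_j$, with
$$w_\xi=\frac{\eta\varsigma}k+\frac{2\xi-1}{n}\sum_iF_{ij}I_i.$$
By (5), this replaces $b_j$ by the answer $\xi$ in every $F_i$, and adds $(\eta\varsigma/k)\mathbf 1[b_j\ne\xi]$ to $L$. Afterwards each $F_i$ is a constant $c_i\in[0,\varsigma]$.

**Plant.** For $j=1,\dots,k$, ask $b_j$ again, with
$$w_0=w_1=\frac{\eta\varsigma}k-\frac3{4kn}\sum_ic_iI_i.$$
If the answers form the vector $z$, then $F_i$ becomes $c_i(1-\frac34D_z)$, and $L$ gains $\eta\varsigma D_z$.

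**Cut.** For $i=1,\dots,n$, ask $I_i$, with
$$w_1=\frac{c_i}{4n},\qquad w_0=\frac{c_i(3D_z-1)}{4n}.$$
Answer $1$ changes $F_i$ to $\frac34c_i(1-D_z)$ and adds a constant to $L$. Answer $0$ changes $F_i$ to $\frac34c_i$. In both cases the new $F_i$ meets the requirements for size $3\varsigma/4$.

The penalties in Read and Plant are at least $(\varsigma/k)(\eta-U)$. Those in Cut are nonnegative when $D_z\ge1/3$. So all three stages are safe by (4).

Perform $3\log_2M$ sweeps and then one more Read. Each $F_i$ is now a constant $c_i\in[0,\lambda]$, because $(3/4)^{3\log_2M}\le1/M$. The coefficient $l_j$ of $b_j$ in $L$ satisfies
$$|l_j|\le\frac{2\eta}k\sum_{t\ge0}(3/4)^t=\frac{16}{Mk}\le\frac\lambda k.$$
Two stages remain. All their penalties are nonnegative.

**Round.** Ask each $I_i$, with $w_1=c_i/n$ and $w_0=(\lambda-c_i)/n$. This changes $F_i$ to $0$ or $\lambda$, respectively. Then ask each $b_j$, with $w_1=\lambda/k+l_j$ and $w_0=\lambda/k-l_j$. This changes $l_j$ to $-\lambda/k$ or $\lambda/k$, respectively. If $y$ denotes these last $k$ answers, the label is
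$$c_0+\frac{2\lambda}n\sum_iG_i,\qquad G_i=\frac{\gamma_iI_i+D_y}2\in[0,1],\tag{6}$$
for a constant $c_0$ and some $\gamma_i\in\{0,1\}$.

**Name.** For each $i$, ask the $\log_2M$ binary digits of $x_i$ in order. Let $\Pi$ be the indicator that the earlier answers about $x_i$ were all correct, and use
$$w_0=w_1=(2\lambda/n)\,\Pi\,(1-G_i).$$
After each answer, the $i$-th summand of (6) has been replaced by $1-\Pi(1-G_i)$, with $\Pi$ updated. This lies in $\mathcal F$, since it depends on $x$ only through $x_i$ and is affine in $b$.

Let $u_i'$ be the symbol that is named. The final label is $c_0+2\lambda-2\lambda Z'$, where $Z'$ is the spike with parameters $u'$, $a_i'=1-\gamma_i\mathbf 1[u_i'=u_i]$ and $y'=\mathbf 1-y$.

It remains to check the bounds. Each penalty has absolute value at most $2$. The absolute penalties along a path sum to at most $4\varsigma$ in a sweep, and to at most $3\lambda$ in Round. Hence (6) has absolute value at most $1+16+3/2$, which gives $|c_0+2\lambda|\le20$. Finally, since $M\ge32$,
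$$\ell_1=3(2k+n)\log_2M+(2k+n)+n\log_2M\le5n\log_2M-1.\qquad\blacksquare$$

### B.2 The Games

Let $M$ be the least power of two with $M\ge32\alpha^{-\tau}$. Put $k=\lfloor\sqrt d/(8M)\rfloor$ and $\lambda=\alpha^\tau/2$. Then $k\ge\lfloor\kappa/512\rfloor\ge1$, and Lemma 3 applies. By (3), $\dim\mathcal F\le d$. Moreover, $\ell_1+1\le\sqrt d\ln d\le h$, and $\alpha^{-\ell}\le4$ for $\ell\le h$.

For each $\omega$ we define signed rewards $\tilde g$ and a candidate value $\tilde J$. A state with label $f$, lying $\ell$ steps into its turn, is assigned $\tilde J=\alpha^{-\ell}f(\omega)$.

**The minimizer's turn for a spike $Z$.** The turn begins with the tree of Lemma 3, whose answers are the actions. Write $w^\pm=\max(\pm w,0)$. At an internal node of depth $\ell$, action $\xi$ has reward
$$\tilde g(s,\xi)=\alpha^{-\ell}\,\mathbf 1[\chi\ne\xi]\,w_\xi^-.\tag{7}$$
If $s_\xi$ is the resulting child, then (5) gives
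$$\tilde g(s,\xi)+\alpha\tilde J(s_\xi)=\tilde J(s)+\alpha^{-\ell}\,\mathbf 1[\chi\ne\xi]\,w_\xi^+.$$
The minimum over $\xi$ is $\tilde J(s)$, attained by the true answer. So the Bellman equation holds for every $\omega$.

At a leaf labeled $c'-2\lambda Z'$, both actions pay $\alpha^{-\ell_1}c'$. They lead to a chain of states with label $-2\lambda Z'$ and zero rewards, which fills the turn to exactly $\tau$ steps. The chain ends in the first state of the maximizer's turn for $Z'$.

**The maximizer's turns.** These are copies of the minimizer's turns, with all labels and rewards negated and the players exchanged. The turn for $Z'$ thus starts with value $-Z'$. Since $\alpha^{-\tau}(-2\lambda Z')=-Z'$, the Bellman equation also holds at the leaves and along the chains. Let $\mathcal E$ consist of the first states of all these turns.

**The start.** Put $\ell_0=n\log_2M$ and $\lambda_0=\alpha^{\ell_0}/2\ge1/8$. The state $s_0$ belongs to the minimizer and has label $\lambda_0(D_0-2)$, where $D_0=\frac1k\sum_jb_j$. This has the form (6), with $\lambda_0$ in place of $\lambda$, all $\gamma_i=0$, and $c_0=-2\lambda_0$.

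From $s_0$, run only the stage Name, with zero rewards. Its leaves have values $\alpha^{-\ell_0}(-2\lambda_0Z')=-Z'$. Identify them with the first states of the corresponding maximizer turns.

The state space is finite and the transitions do not depend on $\omega$. Assumption 2 holds by construction. Since $|\tilde g|\le80$, the rewards $g=1/2+\tilde g/160$ lie in $[0,1]$. Uniqueness for the Bellman equation gives
$$J^*=h/2+\tilde J/160.$$
For each state $s$, the function $\omega\mapsto J^*(s)$ belongs to $\mathcal F$. Take its coordinates in a fixed basis of $\mathcal F$, padded with zeros, as the feature vector of $s$. Assumption 1 then holds, with $\theta^*$ the vector of basis functions evaluated at $\omega$.

### B.3 Indistinguishability

By Hoeffding's inequality, $\sigma(D_0-1/2)\ge1/32$ except with probability at most $e^{-k/512}$. On this event, $J^*(s_0)$ differs from the fixed number $h/2-3\lambda_0/320$ by at least $1/40960$, with sign $\sigma$. A $10^{-5}$-accurate planner therefore determines $\sigma$ with probability at least $2/3-e^{-k/512}$.

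Suppose the planner makes at most $q$ queries. Define the *null game* by replacing the signed rewards (7) by zero. This game does not depend on $\omega$. Run the planner on it, stopping after $q$ queries. The queries and the guess are independent of $(\sigma,\omega)$, so the guess is correct with probability at most $1/2$.

By safety, each of these queries has a different answer in the true game with probability at most $e^{-k/50}$. With the same internal randomness, the two runs therefore coincide except with probability at most $qe^{-k/50}$. It follows that
$$\frac23-e^{-k/512}\le\frac12+qe^{-k/50}.$$
Hence $q+1\ge e^{k/512}/6$. Since $k\ge\lfloor\kappa/512\rfloor$, this proves the theorem. $\blacksquare$

## Appendix C: Proof Of Theorem 3

**(a)** Put $\delta=\epsilon/(h(r+1)d^{r/2})$, and start with $\mathcal C=\mathcal V$ and $\epsilon_{r+1}=0$. For $j=r,r-1,\dots,1$, take $\mathcal D_j\subseteq\mathcal E_j$ from Lemma 1 with $p=1$. Apply Lemma 2 on $\mathcal D_j$ with $\gamma=\epsilon_{j+1}$, and restrict $\mathcal C$ to the returned intervals.

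As in Appendix A.2, the set $\mathcal C$ retains $V^*$, and its members now differ on $\mathcal E_j$ by at most $\epsilon_j=\sqrt d(\epsilon_{j+1}+\delta)$. All these bounds are at most $\epsilon_1\le rd^{r/2}\delta$. A last call at $s_0$, with $\gamma=\epsilon_1$, gives an interval of length at most $\epsilon/h$. There are at most $rd^2+1$ calls, so taking $\beta=1/(3rd^2+3)$ proves the claim.

**(b)** Put $k=\lceil512r\ln d\rceil$. Let $M$ be the largest power of two with $M\le\sqrt d/(8k)$, and let $\lambda=16/M$. For large $d$ we have $M/128\ge d^{1/5}$. As before, $\dim\mathcal F\le d$ and $\ell_1+1\le h$. Put
$$\rho=2\lambda\alpha^{-(\ell_1+1)}\le128/M.$$

Modify the games of Appendix B.2 as follows.

1. Record the turn number $j$ in the state. Omit the chains, so that each leaf leads directly to the next turn.
2. Multiply the labels and signed rewards of turn $j$ by $\rho^{j-1}$.
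3. At the first state of turn $r$, whose label is $\pm\rho^{r-1}Z$, let both actions pay this label. They lead to an absorbing state with the same owner and zero signed reward.

The definition of $\rho$ preserves the Bellman equation between turns. Hence Assumptions 1 and 3 hold. Let the observed rewards be Bernoulli with means $1/2+\tilde g/160$.

In the null game, set both (7) and the payments in item 3 to zero. Couple the two games by using a common uniform variable for each reward. Since $\mathbb E Z\le1/M$, each query of the null run has a different answer in the true game with probability at most
$$\max\{e^{-k/50},\ \rho^{r-1}/M\}\le d^{-r/5}.$$
Also $e^{-k/512}\le d^{-r}$. The argument of Appendix B.3 gives $q+1\ge d^{r/5}/6$, and hence $q\ge d^{r/6}$ for large $d$. $\blacksquare$
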